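# The Computational Cost of Non-Orthogonal Sparse Loadings in High-Dimensional Time Series, and How Group Structure Removes It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse factor models usually require orthogonal loadings or uncorrelated factors. Wang and Liu (2025) impose neither requirement and add a group structure to the loadings. We determine how these two choices affect estimation of the loading space when the number of factors may grow. Let $m$ be the sparsity, $N$ the effective sample size, and $\eta$ the allowed departure from the two requirements. Exhaustive search is consistent once $N\gg m$. If either requirement is kept, polynomial-time methods are consistent once $N\gg m^2$. In contrast, for every fixed $\eta\in(0,1/2]$, however small, the best worst-case risk attainable in polynomial time at $N=m^b$ is $\eta^{\Theta(b)}$ for large $b$. Thus no fixed power of the sparsity suffices. A semidefinite program attains the upper bound, and the lower bound assumes the partite planted clique conjecture. The same program needs only polynomially many observations if each factor can be told apart from the others on one group of moderate size.

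## 1 Introduction

Factor models describe a large panel of time series through a smaller latent process (Lam et al., 2011), and sparse loadings make that process easier to interpret. Sparsity is commonly imposed after fixing a rotation in which the loadings are orthogonal or the factors are uncorrelated. Liu and Wang (2025) argue that neither restriction suits economic data, and they look for sparse loadings anywhere in the loading space. Wang and Liu (2025) add known groups of series, which may differ between factors. Their analysis concerns a local minimizer with a fixed number of factors, and their rate does not depend on the groups. This leaves open whether an efficient algorithm can exploit non-orthogonal sparsity in general, and what the groups contribute.

The closest results concern sparse principal component analysis. Vu and Lei (2013) give minimax rates for subspaces with a sparse orthonormal basis. Vu et al. (2013) and Kumar et al. (2026) give efficient methods for general covariance matrices whose leading eigenvectors share a small support. The known barriers are quadratic: an $m$-sparse component needs about $m$ observations in principle and about $m^2$ in polynomial time (Berthet and Rigollet, 2013; Wang et al., 2016; Gao et al., 2017; Brennan and Bresler, 2019). Similar barriers hold for negative spikes and structured supports (Brennan and Bresler, 2020; Wang et al., 2023). Rotation methods (Rohe and Zeng, 2023; Cui et al., 2026) address a later step, since they start from an estimate of the loading space.

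We make three contributions.

1. We show that an arbitrarily small departure from orthogonal loadings and uncorrelated factors turns the quadratic barrier into a superpolynomial one. To our knowledge, no barrier of this kind was known for sparse principal subspaces or factor models.
2. We give a semidefinite program that matches the lower bound up to an absolute constant in the exponent.
3. We show that a rank condition on groups restores polynomial sample complexity. The program uses neither the group labels nor the assignment of partitions to factors.

Section 2 sets up the model, Section 3 defines the estimators, Section 4 states the results, and Section 5 concludes. Appendix A proves the theorems from the lemmas of Appendix B.

## 2 Model

For a matrix $Z$, let $\|Z\|_2$, $\|Z\|_F$ and $\|Z\|_{\max}$ be its spectral, Frobenius and maximum norms. Let $|Z|_1=\sum_{i,j}|z_{ij}|$, and let $\mathcal M(Z)$ be its column space. We write $\langle Z,W\rangle=\operatorname{tr}(Z^\top W)$, $\preceq$ for the semidefinite order, $\oplus$ for a block diagonal sum, and $[K]=\{1,\dots,K\}$. The positive constants $c$ and $C$ depend at most on $\eta$.

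We observe
$$x_t=Af_t+\varepsilon_t,\qquad t=1,\dots,n,\tag{1}$$
where $n\ge2$, $A=(a_1,\dots,a_r)$ is a $p\times r$ loading matrix, $f_t$ is the factor process and $\varepsilon_t$ is white noise. The number $r<p$ is known and may exceed $n$. As in Wang and Liu (2025), factor $i$ may come with its own partition $\mathcal G_i$ of the series.

Let $P$ be the orthogonal projection onto $\mathcal M(A)$. An estimator is an orthogonal projection $\hat P$ of rank $r$. Its loss is the squared distance used by Wang and Liu (2025),
$$\mathcal D^2(\hat P,P)=1-\frac{\operatorname{tr}(\hat PP)}{r}=\frac{\|\hat P-P\|_F^2}{2r}.\tag{2}$$
An estimate of $A$ gives an estimate of $P$, so our lower bounds also apply to methods that estimate the loadings themselves.

## 3 Estimation

Define
$$\Phi=\tfrac12E(f_tf_{t+1}^\top+f_{t+1}f_t^\top),\qquad \hat\Gamma=\frac1{2(n-1)}\sum_{t=1}^{n-1}(x_tx_{t+1}^\top+x_{t+1}x_t^\top).$$
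Under the conditions below, $\hat\Gamma$ has mean $\Gamma=A\Phi A^\top$, whatever the noise covariance is.

### 3.1 Exhaustive search

Let $h=\sqrt{1-\eta}/(np)$, with $\eta$ as in Section 4. Let $\mathcal A$ be the set of $p\times r$ matrices of rank $r$ with entries in $[-2,2]\cap h\mathbb Z$ and at most $m$ nonzero entries per column. The benchmark estimator $\tilde P$ maximizes $\langle\hat\Gamma,P'\rangle$ over the projections $P'$ onto $\mathcal M(A')$, $A'\in\mathcal A$.

### 3.2 Estimation in polynomial time

#### 3.2.1 The optimization problem

The Fantope program of Vu et al. (2013) penalizes the entries of a relaxed projection. When $A$ is not orthogonal, $P$ can be dense. We therefore penalize a second matrix that only has to lie below the relaxed projection:
$$\begin{aligned}&\text{maximize }\ \langle\hat\Gamma,W\rangle-\lambda|W|_1\quad\text{over symmetric }W,Z,\\&\text{subject to }\ W\preceq Z,\quad 0\preceq Z\preceq I,\quad\operatorname{tr}Z=r,\quad|W|_1\le r/\lambda.\end{aligned}\tag{3}$$
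The matrix $W$ may have large negative eigenvalues. This freedom is what lets the program benefit from groups.

#### 3.2.2 The algorithm

1. Set $\lambda=C_0\sqrt{\log(np)/n}$, where $C_0$ is the absolute constant in Lemma 1.
2. Compute a feasible pair $(\hat W,\hat Z)$ whose value is within $\lambda$ of the maximum in (3).
3. Return the projection $\hat P$ onto the leading $r$ eigenvectors of $\hat Z$.

The feasible set is polynomially bounded and has the relative interior point $(0,rI/p)$, so the algorithm runs in polynomial time.

## 4 Theoretical properties

Fix $\eta\in(0,1)$ and let $\theta>0$. We use the following conditions.

**(C1)** The process $\{f_t\}$ is centered, stationary and Gaussian. The $\varepsilon_t$ are independent of it and are i.i.d. centered Gaussian vectors with unknown covariance. The covariance matrix of $(x_1^\top,\dots,x_n^\top)^\top$ has spectral norm at most 2.

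**(C2)** Every row and every column of $A$ has at most $m$ nonzero entries.

**(C3)** $\|A^\top A-I\|_2\le\eta$.

**(C4)** $\|\theta^{-1}\Phi-I\|_2\le\eta$.

The bound in (C1) fixes the scale, so $\theta$ measures factor autocovariance relative to the peak of the spectral density. It is of order one for strong, positively autocorrelated factors with short memory. It is small when the factors are weak or weakly autocorrelated. After rescaling, (C3) and (C4) hold for some $\eta<1$ whenever $A$ and the positive definite matrix $\Phi$ have bounded condition numbers. We do not require $A$ to be the sparsest basis of its span.

Let $R(\hat P)$ be the supremum of $E\mathcal D^2(\hat P,P)$ over the models satisfying (C1)–(C4). Define the effective sample size
$$N=\frac{n\theta^2}{\log(np)}.$$

**Theorem 1.** *Exhaustive search satisfies $R(\tilde P)\le Cm/N$.*

With unlimited computation, therefore, $N\gg m$ suffices for any number of factors. The next theorem concerns program (3), and its last part uses the groups.

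**(C5)** For each factor $i$, some group in $\mathcal G_i$ has at most $d$ series and the following property: the restriction of $a_i$ to this group is at distance at least $\beta>0$ from the span of the restrictions of the other columns.

**Theorem 2.** *Under (C1)–(C4), the estimator of Section 3.2 has the following properties.*

*(a) For every integer $j\ge0$,*
$$E\mathcal D^2(\hat P,P)\le C\{\eta^{2j}+(3m)^{2j}N^{-1/2}\}.$$
*In particular, if $m\ge3/\eta$ and $N\ge m^b$ with $b\ge0$, then $R(\hat P)\le C\eta^{b/4}$.*

*(b) If the columns of $A$ are orthogonal, then $E\mathcal D^2(\hat P,P)\le Cm/\sqrt N$.*

*(c) If (C5) holds, then $E\mathcal D^2(\hat P,P)\le Cmd/(\beta^2\sqrt N)$.*

Condition (C5) asks for one informative group per factor, and other factors may load on that group. It holds almost surely, for some $\beta>0$, in both simulation designs of Wang and Liu (2025).

**Remark 1.** Uncorrelated factors also make the problem easy. If $\Phi$ is diagonal, then $\Gamma$ has at most $rm^2$ nonzero entries. On the event of Lemma 1, hard thresholding $\hat\Gamma$ at $\lambda$ gives Frobenius error at most $2\lambda m\sqrt r$. By the Davis–Kahan inequality, the leading eigenspace has risk at most $Cm^2/N$.

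Our main result shows that the slow decay in Theorem 2(a) is unavoidable. It uses the following hypothesis.

**(PC)** Consider a graph on $[K]\times[K^2]$. Under the null, its edges are independent with probability $1/2$. Under the alternative, a uniformly random map $\sigma:[K]\to[K^2]$ is also drawn, and the vertices $(i,\sigma(i))$ are joined into a clique. No polynomial-time test has error probabilities summing to less than $1/2$ for infinitely many $K$.

This is the partite planted clique conjecture of Brennan and Bresler (2020, Conjecture 2.3), needed only when the clique size is the cube root of the number of vertices. We use its nonuniform form, so algorithms may be randomized and may use advice of polynomial length. Real arithmetic, eigendecomposition and Gaussian sampling are treated as exact.

**Theorem 3.** *Fix $\eta\in(0,1/2]$. There is a number $b_0(\eta)$ with the following property. Let $m\to\infty$, and let $b=b(m)$ be integers with $b_0\le b\le m^{1/9}$. Then there are $n,p,r,\theta$ with*
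$$N=m^b,\qquad N^{40}\le n=p\le N^{70},\qquad r\le\sqrt n,$$
*such that, under (PC), every polynomial-time estimator satisfies*
$$R(\hat P)\ge\eta^{900b}\quad\text{for all large }m.$$
*This holds even if the noise is isotropic and the factors are moving averages of order one.*

For given $m$ and $N=m^b$, the best polynomial-time guarantee that holds for all $n,p,r,\theta$ thus lies between $\eta^{900b}$ and $C\eta^{b/4}$. Reaching a small fixed risk $\epsilon$ takes
$$N=m^{\Theta(\log(1/\epsilon)/\log(1/\eta))}$$
in polynomial time, compared with $N=O(m/\epsilon)$ for exhaustive search.

**Corollary 1.** *Assume (PC), fix $\eta\in(0,1/2]$, and let $m\to\infty$.*

*(a) The condition $\log N/\log m\to\infty$ guarantees consistent estimation in polynomial time. The condition $N\ge m^b$ does not, for any fixed $b$.*

*(b) There is a sequence of model classes with $p=n$ and $m\le(\log n)^9$ on which exhaustive search has risk $O(n^{-1/71})$, while every polynomial-time estimator has worst-case risk at least $n^{-C/\log\log n}$.*

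Part (a) follows from Theorems 2(a) and 3. For (b), apply Theorems 1 and 3 with $b=\lfloor m^{1/9}\rfloor$, so that $\log n\asymp b\log m$.

The reduction behind Theorem 3 uses $\theta\to0$. The next result is unconditional and covers constant $\theta$. Lemma 4 constructs a symmetric $K\times K$ matrix $\Delta$. Let $\Delta_\sigma$ be the $K^3\times K^3$ matrix that equals $\Delta$ on the coordinates $(i,\sigma(i))$ and is zero elsewhere. Put $\tau=4\theta$, and consider the testing problem
$$H_0:\ \mathcal N(0,I)^{\otimes(2n+1)}\qquad\text{against}\qquad H_1:\ \mathcal N(0,I-\tau\Delta_\sigma)^{\otimes(2n+1)},\quad\sigma\text{ uniform}.\tag{4}$$

**Theorem 4.** *Let $\eta,m,b,p,r$ be as in Theorem 3, and now let $n$ and $\theta$ vary.*

*(a) For any $\theta\in(0,1/4)$ and $n$ with $N\ge m^b$, an estimator with $R(\hat P)\le\eta^{900b}$ yields, with polynomial overhead, a test for (4) whose error probabilities sum to at most $1/4+o(1)$.*

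*(b) Fix $\theta\in(0,1/4)$ and take the smallest $n$ with $N\ge m^b$. Uniformly over polynomials $f$ of degree at most $m^{b/2}$ in the data of (4),*
$$|E_1f-E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}.$$

Part (b) is a low-degree lower bound in the sense of Kunisky et al. (2019), valid up to degree $n^{1/2-o(1)}$. It is evidence of hardness at constant $\theta$, but it does not cover all polynomial-time algorithms.

The hard model comes from two rapidly mixing random walks on a space of matrices over a finite field. One takes steps of rank one, and the other takes steps of large rank. Their Laplacians have the same range. We conjugate both by orthogonal matrices that make low-rank steps sparse and spread high-rank steps over many tiny entries. The first walk then supplies sparse loadings. The second supplies an autocovariance with the same range and no visible off-diagonal entry.

**Remark 2.** The barrier requires many factors, so it does not contradict results for fixed $r$. Indeed $|P|_1\le r^{3/2}m$, and Lemma 2 gives $R(\hat P)\le Cm\sqrt{r/N}$ for program (3).

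**Remark 3.** Group zeros alone do not remove the barrier. Replace each series in the hard model by a known group of $d$ copies, scaled by $d^{-1/2}$. Every loading vector is then supported on at most $m$ whole groups, but the data carry the same information. Some rank condition such as (C5) is therefore needed.

**Remark 4.** The proof first constructs independent observations with a spiked covariance and then filters them. Omitting the filter gives the same lower bounds for sparse principal subspace estimation from i.i.d. data.

## 5 Conclusion

Allowing both non-orthogonal loadings and correlated factors keeps the statistical sample requirement linear in the sparsity. Under (PC), it makes the requirement of efficient methods superpolynomial. Informative groups bring that requirement back to a polynomial, which gives a computational reason for combining the two modeling choices of Wang and Liu (2025).

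We have not determined the constant in the exponent. Reductions from the ordinary planted clique conjecture, or at constant $\theta$, also remain open.

## Appendix A. Proofs of the theorems

Put $\gamma=(1-\eta)^2\theta$. Then
$$\gamma P\preceq\Gamma\preceq4\theta P,\qquad\gamma\le\|\Gamma\|_2\le1.\tag{5}$$
The first statement follows from (C3) and (C4). For the last inequality, write $2\Gamma$ as the difference of the covariance matrices of $(x_1\pm x_2)/\sqrt2$, each of which lies between $0$ and $2I$.

### A.1 Proof of Theorem 1

Round the entries of $A$ toward zero to obtain $A^\circ$ on the grid. Then $\|A^\circ-A\|_F\le\sqrt{1-\eta}/n$, so $A^\circ\in\mathcal A$. Its projection $P^\circ$ satisfies
$$\|P-P^\circ\|_F^2=2\|(I-P^\circ)P\|_F^2\le\frac{2\|(I-P^\circ)A\|_F^2}{1-\eta}\le\frac2{n^2}.$$

Let $u=\log(n|\mathcal A|)\le Crm\log(np)$ and $e=\|\tilde P-P\|_F$. Apply Lemma 1 to $P'-P^\circ$ for every candidate $P'$. By (2), (5) and the optimality of $\tilde P$, with probability at least $1-2/n$,
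$$\begin{aligned}\frac{\gamma e^2}2\le\langle\Gamma,I-\tilde P\rangle&\le\langle\Gamma,I-P^\circ\rangle+\langle\hat\Gamma-\Gamma,\tilde P-P^\circ\rangle\\&\le n^{-2}+C\{(e+2/n)\sqrt{u/n}+u/n\}.\end{aligned}$$
Hence $e^2\le Cu/(n\gamma^2)$. Divide by $2r$. The exceptional event contributes at most $2/n\le C/N$. ∎

### A.2 Proof of Theorem 2

In each part we apply Lemma 2 to a suitable $W\preceq P$.

Let $\bar A$ contain the absolute values of the entries of $A$. Its row and column sums are at most $\sqrt{2m}$, so $\|\bar A\|_2^2\le2m$. Therefore, for $i\ge1$,
$$|(AA^\top)^i|_1\le\|\bar A^\top\mathbf 1\|_2^2\,\|\bar A\|_2^{2i-2}\le r(2m)^i,\qquad|A^\top A|_1\le\|\bar A\mathbf 1\|_2^2\le2mr.\tag{6}$$

**Part 1: statement (a).** We use polynomial approximation, as Demko et al. (1984) do for inverses of band matrices. Take $W=I-(I-AA^\top)^{2j}$. This matrix vanishes on $\mathcal M(A)^\perp$ and has eigenvalues in $[1-\eta^{2j},1]$ on $\mathcal M(A)$. Thus $W\preceq P$ and $\langle P,I-W\rangle\le r\eta^{2j}$. The binomial theorem and (6) give $|W|_1\le r(3m)^{2j}$, which proves the first bound. For the second, take $j=\lfloor b/8\rfloor$ and use $3m\le\eta m^2$.

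**Part 2: statement (b).** Take $W=P=\sum_ia_ia_i^\top/\|a_i\|_2^2$, for which $|W|_1\le rm$.

**Part 3: statement (c).** Within the group given by (C5), regress $a_i$ on the other columns. Divide the residual by its squared norm and extend it by zeros to obtain $u_i\in\mathbb R^p$. Then $\|u_i\|_1\le\sqrt d/\beta$, and $U=(u_1,\dots,u_r)$ satisfies $A^\top U=I$.

Let $V=I-UA^\top$ and $W=I-VV^\top$. Since $A^\top V=0$, we have $\langle P,I-W\rangle=0$. Since $V(I-P)=I-P$,
$$VV^\top\succeq V(I-P)V^\top=I-P,$$
so $W\preceq P$. Finally, $W=UA^\top+AU^\top-UA^\top AU^\top$. By (6) and $\beta\le\sqrt2$,
$$|W|_1\le2r\sqrt{2md}/\beta+2rmd/\beta^2\le Crmd/\beta^2.\qquad∎$$

### A.3 Proof of Theorem 3

The following notation is used for the rest of the paper. Let $q$ be the smallest power of 4 with $\sqrt q\ge128/\eta$, and put
$$\rho=16/\sqrt q,\qquad g=16b,\qquad N_0=m^b.$$
Then $2^{16}\le q\le\eta^{-18}$ and $\rho\le\eta/8\le1/16$. Choose $b_0$ so that Lemma 3 applies to every $g\ge16b_0$. Lemma 4 supplies integers $M,K$, a $p_0\times r_0$ matrix $A_0$, and matrices $\Pi,\Delta$. Set
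$$p=K^{10},\qquad r=K^2r_0+K^3-K\le2g^2K^3.\tag{7}$$

In this proof only, take $n=K^{10}$ and $\theta^2=N_0\log(np)/n$. For large $m$, these parameters satisfy the stated relations and $\theta<1/4$. Write $n'=2n+1$.

We map (PC) to problem (4) in polynomial time, with total variation error $o(1)$ under both hypotheses. If a polynomial-time estimator had $R(\hat P)<\eta^{900b}$ for infinitely many $m$, Theorem 4(a) would then contradict (PC). The map uses the Gaussianization of Ma and Wu (2015) and Brennan et al. (2018), and the Wishart comparison of Brennan and Bresler (2019).

**Part 1: from the graph to a Gaussian matrix.** For two distinct vertices with first coordinates $i$ and $i'$, put $\nu=-\sqrt{n'}\,\tau\Delta_{ii'}$. Lemma 4 gives $|\nu|\le C\sqrt{\log K/N_0}$ and $K\le N_0^7$. Hence $|\nu|\log K\to0$ uniformly.

Let $\zeta=1$ if the two vertices are adjacent, and $\zeta=-1$ otherwise. Let $\phi$ be the standard normal density. Draw the corresponding entry of a symmetric matrix $Y$ from the density proportional to
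$$\phi(z)+\zeta\{\phi(z-\nu)-\phi(z)\},\qquad|z|\le\log K.$$
For large $m$, this function lies between $\phi/2$ and $3\phi/2$ on the interval. Rejection sampling with $K$ trials therefore fails with exponentially small probability.

Both normalizing constants are $1+O(\delta_K)$, where $\delta_K=e^{-(\log K)^2/4}$. Thus the entry is within total variation $O(\delta_K)$ of $\mathcal N(0,1)$ when $\zeta$ is uniform, and of $\mathcal N(\nu,1)$ when $\zeta=1$. Give $Y$ independent $\mathcal N(0,2)$ diagonal entries.

Let $G$ be a symmetric Gaussian matrix of order $K^3$ with independent centered entries on and above the diagonal, of variance 2 on it and 1 above it. Let $\Sigma=I$ under the null and $\Sigma=I-\tau\Delta_\sigma$ under the alternative. Given $\sigma$, the edges are independent, and $K^6\delta_K\to0$. Hence $S=n'I+\sqrt{n'}\,Y$ is within $o(1)$ of $n'\Sigma+\sqrt{n'}\,G$, uniformly in $\sigma$.

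**Part 2: from the matrix to a sample.** We use the following theorem of Jiang and Li (2015) and Bubeck et al. (2016). If the cube of the dimension is $o(n')$, then a Wishart matrix with identity scale and $n'$ degrees of freedom is within total variation $o(1)$ of $n'I+\sqrt{n'}\,G$.

Here $K^9/n'\to0$. After conjugation, a Wishart matrix with scale $\Sigma$ is within $o(1)$ of $n'\Sigma+\sqrt{n'}\,\Sigma^{1/2}G\Sigma^{1/2}$. In an eigenbasis of $\Sigma$, the matrices $\Sigma^{1/2}G\Sigma^{1/2}$ and $G$ have independent upper triangular entries with variance ratios $1+O(\tau)$. Their Kullback–Leibler divergence is $O(K^6\tau^2)$, which tends to zero because $N_0\le K^{1/4}$. So $S$ is within $o(1)$ of a Wishart matrix with scale $\Sigma$.

If $S$ is positive definite, output the columns of $S^{1/2}U^\top$, where $U$ is a uniformly random $n'\times K^3$ matrix with orthonormal columns. Otherwise output zeros. By rotation invariance, an exact Wishart input produces $n'$ independent $\mathcal N(0,\Sigma)$ vectors. ∎

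### A.4 Proof of Theorem 4

**Part 1: constructing a factor model.** Take the first $n+1$ observations in (4). To each, append independently:

- $K^2-1$ blocks with law $\mathcal N(0,I-\tau\Delta)$;
- $K^2(p_0-K)$ standard normal coordinates;
- enough $\mathcal N(0,1-\tau)$ coordinates to reach dimension $p$.

Apply one uniformly random permutation to the coordinates of all these vectors, and call the results $y_0,\dots,y_n$.

Under $H_1$, given $\sigma$ and the permutation, their covariance is $(1-\tau)I+\tau\Gamma_*$. Up to permutation, $\Gamma_*$ is the direct sum of $K^2$ copies of $(I-\Delta)\oplus I_{p_0-K}$, an identity matrix of order $K^3-K$, and a zero matrix. By Lemma 4, $\Gamma_*=A\Phi_*A^\top$, where $A$ has $r$ columns and satisfies (C2) and (C3), and $\|\Phi_*-I\|_2\le\eta$.

With independent $z_t\sim\mathcal N(0,I_p)$, define
$$x_t=\frac{y_t+y_{t-1}}2+\sqrt{1-\tau}\,\frac{z_t-z_{t-1}}2.$$
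The autocovariance is $(1-\tau)I+\tau\Gamma_*/2$ at lag zero, $\tau\Gamma_*/4$ at lag one, and zero at larger lags. This is the law of (1) with noise covariance $(1-\tau)I$ and $f_t=(\xi_t+\xi_{t-1})/2$, where the $\xi_t$ are i.i.d. $\mathcal N(0,\tau\Phi_*)$. Thus $\Phi=\theta\Phi_*$, which gives (C4). The spectral density, multiplied by $2\pi$, is $(1-\tau)I+\tau\cos^2(\omega/2)\Gamma_*\preceq2I$, which gives (C1).

**Part 2: statement (a).** Apply the estimator to $x_1,\dots,x_n$. Since $256g^2M\le q^{50b}\le\eta^{-900b}$, equations (2) and (7) give, under $H_1$,
$$E\|\hat P-P\|_F^2\le\frac{2r}{256g^2M}\le\frac{K^3}{64M}.$$
The locations of the $K^2$ copies of $\Delta$ are exchangeable. Both $P$ and the law of the data depend on them symmetrically. Hence the $K$ rows of the planted copy have expected total squared error at most $K/(64M)$. By Markov's inequality, with probability at least $3/4$, one of these rows has Euclidean error at most $1/(4\sqrt M)$.

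Undo the permutation. For each original coordinate $j$, let $v_j$ be row $j$ of $I-\hat P$, restricted to the original $K^3$ coordinates. Suppose that $j=(i,\sigma(i))$ is an accurate row. The corresponding row of $I-P$ is a copy of $\Pi e_i$, which has norm $M^{-1/2}$, and $(\Delta\Pi)_{ii}=1/M$. Lemma 4(iii) then gives
$$\frac{e_j^\top\Delta_\sigma v_j}{\|v_j\|_2}\ge\frac{(1-\sqrt2/4)/M}{5/(4\sqrt M)}>\frac1{2\sqrt M}.\tag{8}$$

Let $\hat\Sigma$ be the second moment matrix of the remaining $n$ observations. Put $S_j=e_j^\top(I-\hat\Sigma)v_j/\|v_j\|_2$, with $S_j=0$ if $v_j=0$. Reject when $\max_jS_j>\tau/(4\sqrt M)$.

Condition on $\sigma$ and the $v_j$. Each $S_j$ is then an average of $n$ independent variables with bounded subexponential norms. Its mean is zero under $H_0$, and is $\tau$ times the left side of (8) under $H_1$. By Bernstein's inequality, the probability that some $S_j$ deviates from its mean by $\tau/(4\sqrt M)$ or more is at most
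$$2K^3\exp(-cn\tau^2/M)\le2K^3\exp\{-c(N_0/M)\log K\}.$$
This tends to zero because $N_0/M\ge(m/q^{48})^b\to\infty$.

**Part 3: statement (b).** For symmetric $S$ with $\|S\|_2<1$, let $L_S$ be the likelihood ratio of $n'$ draws from $\mathcal N(0,I-S)$ against $H_0$. Gaussian integration gives
$$E_0(L_SL_{S'})=\det(I-SS')^{-n'/2}.$$
The function $L_S$ is even. Let $L_S^{(j)}$ be its Hermite component of degree $2j$. For $0<z\le1$, the Ornstein–Uhlenbeck operator with correlation $\sqrt z$ sends $L_S$ to $L_{zS}$ and multiplies $L_S^{(j)}$ by $z^j$. Therefore
$$\sum_jz^jE_0\big(L_S^{(j)}L_{S'}^{(j)}\big)=\det(I-zSS')^{-n'/2}.$$

Take $S=\tau\Delta_\sigma$ and $S'=\tau\Delta_{\sigma'}$, with $\sigma,\sigma'$ independent. The set $\{i:\sigma(i)=\sigma'(i)\}$ has size $\kappa\sim\operatorname{Bin}(K,K^{-2})$. Let $\mu_i$ be the eigenvalues of the principal submatrix of $\Delta$ on this set. The series equals
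$$F(z)=\prod_i(1-z\tau^2\mu_i^2)^{-n'/2},\qquad\text{where }\sum_i\mu_i^2\le\kappa^2/N_0^2.$$
Its coefficients are nonnegative, so those of order at most $t=\lfloor\sqrt{N_0}\rfloor$ sum to at most $z^{-t}F(z)$.

Choose $z=1$ if $\kappa\le t$, and $z=t^2/\kappa^2$ otherwise. Then $z^{-t}\le e^{2\kappa}$, $z\kappa^2\le t\kappa$ and $z\tau^2\mu_i^2\le1/N_0$. Since $\theta$ is fixed, $n'=O(N_0\log N_0)$. For large $m$ it follows that
$$F(z)\le\exp(n't\kappa/N_0^2)\le e^\kappa.$$

Let $L^{\le2t}$ be the projection of the likelihood ratio in (4) onto polynomials of degree at most $2t$. Averaging over $\sigma,\sigma'$ gives
$$E_0(L^{\le2t})^2\le Ee^{3\kappa}=\{1+(e^3-1)K^{-2}\}^K\to1.$$
Since $E_0L^{\le2t}=1$, its variance tends to zero. The Cauchy–Schwarz inequality applied to $E_1f-E_0f=\operatorname{Cov}_0(f,L^{\le2t})$ finishes the proof. ∎

## Appendix B. Lemmas

**Lemma 1.** *Under (C1), for any fixed symmetric $W$ and $u>0$, with probability at least $1-2e^{-u}$,*
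$$|\langle\hat\Gamma-\Gamma,W\rangle|\le C\{\|W\|_F\sqrt{u/n}+\|W\|_2\,u/n\}.$$
*There is an absolute constant $C_0$ such that, if $\log(np)\le n$, then $\|\hat\Gamma-\Gamma\|_{\max}\le C_0\sqrt{\log(np)/n}$ with probability at least $1-2/n$.*

*Proof.* The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that a standard Gaussian vector $z$ satisfies $|z^\top Hz-\operatorname{tr}H|\le C(\|H\|_F\sqrt u+\|H\|_2u)$ with probability at least $1-2e^{-u}$, where $C$ is absolute.

The variable $\langle\hat\Gamma,W\rangle$ is a quadratic form in the stacked observations. Its matrix is $(S\otimes W)/(n-1)$, where $S$ has entries $1/2$ next to the diagonal and zeros elsewhere. The first claim follows from $\|S\|_2\le1$, $\|S\|_F\le\sqrt n$ and (C1). For the second, take $W=(e_ie_j^\top+e_je_i^\top)/2$ and $u=3\log(np)$, and use a union bound. ∎

**Lemma 2.** *Under (C1)–(C4), the estimator of Section 3.2 satisfies, for every fixed symmetric $W\preceq P$,*
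$$E\mathcal D^2(\hat P,P)\le C\left\{\frac{\langle P,I-W\rangle}r+\frac{1+|W|_1/r}{\sqrt N}\right\}.$$

*Proof.* By (5), $\theta\le C$. We may assume $\log(np)\le n$ and $|W|_1\le r/\lambda$, since otherwise the term in braces is bounded away from zero. Then $(W,P)$ is feasible in (3). On the event $\|\hat\Gamma-\Gamma\|_{\max}\le\lambda$,
$$\langle\Gamma,\hat Z\rangle\ge\langle\Gamma,\hat W\rangle\ge\langle\hat\Gamma,\hat W\rangle-\lambda|\hat W|_1\ge\langle\Gamma,W\rangle-2\lambda|W|_1-\lambda.$$
Both $I-\hat Z$ and $I-W$ are positive semidefinite, so (5) gives
$$\gamma\langle P,I-\hat Z\rangle\le4\theta\langle P,I-W\rangle+2\lambda|W|_1+\lambda.$$
The matrix $\hat P$ is a nearest rank-$r$ projection to $\hat Z$, and $\|\hat Z\|_F^2\le r$. Hence
$$\|\hat P-P\|_F^2\le4\|\hat Z-P\|_F^2\le8\langle P,I-\hat Z\rangle.$$
Now use $\lambda/\theta=C_0/\sqrt N$. The exceptional event contributes at most $2/n\le C/\sqrt N$. ∎

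The next lemma provides a space of matrices on which rank-one steps mix rapidly. It uses the multiplication property of algebraic-geometry codes, which goes back to Chudnovsky and Chudnovsky (1988).

**Lemma 3.** *For all sufficiently large $g$, depending on $q$, there are $w=g\sqrt q/4$ vectors $c_1,\dots,c_w\in\mathbb F_q^g$ such that $\mathcal X=\operatorname{span}\{c_jc_j^\top\}$ has the following properties.*

*(i) $|\mathcal X|\le q^{3g}$.*

*(ii) Every nonzero linear functional on $\mathcal X$ vanishes at $c_jc_j^\top$ for at most $\rho w$ indices $j$.*

*(iii) At most a fraction $1/q$ of the matrices in $\mathcal X$ have rank less than $g/2$.*

*Proof.* Let $\nu_q(g)$ be the largest number of rational points on a smooth, projective, geometrically irreducible curve of genus $g$ over $\mathbb F_q$. Elkies et al. (2004, Theorem 1.2) prove that, for an even square $q$,
$$\liminf_{g\to\infty}\frac{\nu_q(g)}g\ge\frac{\sqrt q-1}{2+\log2/\log q}.$$
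The right side exceeds $\sqrt q/3$ here. For large $g$, there is thus a curve of genus $g$ with distinct rational points $Q_0,\dots,Q_w$.

Let $\mathcal L(e)$ be the space of functions with a pole of order at most $e$ at $Q_0$ and no other pole. A nonzero member has at most $e$ zeros. By Riemann–Roch, $\dim\mathcal L(e)=e+1-g$ for $e\ge2g-1$. Take a basis $h_1,\dots,h_g$ of $\mathcal L(2g-1)$, and put $c_j=(h_1(Q_j),\dots,h_g(Q_j))^\top$.

The values of a linear functional at the matrices $c_jc_j^\top$ are the values at the points $Q_j$ of a function in $\mathcal L(4g-2)$. This space has dimension $3g-1$, which proves (i). A nonzero member has at most $4g=\rho w$ zeros, which proves (ii).

The $c_j$ span $\mathbb F_q^g$ because $w>2g-1$. Summing $c_jc_j^\top$ over a basis gives an invertible $X_0\in\mathcal X$. For any $X$, the kernels of $X+\xi X_0$, $\xi\in\mathbb F_q$, are eigenspaces of $X_0^{-1}X$ for distinct values. At most one of them has dimension greater than $g/2$. Partitioning $\mathcal X$ into such lines proves (iii). ∎

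The last lemma is the main construction. It draws on the link between codes and Cayley expanders (Alon and Roichman, 1994). The matrix $\Pi$ is modeled on the "ghost" projections of expanders (Higson et al., 2002), and the shift in Part 2 adapts the standard stabilization device of operator K-theory.

**Lemma 4.** *For $b_0\le b\le m^{1/9}$ and large $m$, there are integers $M\le q^{48b}$ and $K\in[N_0^4,N_0^7]$, a $p_0\times r_0$ matrix $A_0$ with $r_0\le g^2K$ and $K\le p_0\le r_0+K$, and symmetric $K\times K$ matrices $\Pi,\Delta$ such that:*

*(i) $A_0$ satisfies (C2) and (C3), and the projection onto $\mathcal M(A_0)$ is $(I-\Pi)\oplus I_{p_0-K}$;*

*(ii) $(I-\Delta)\oplus I_{p_0-K}=A_0\Phi_0A_0^\top$ for a symmetric $\Phi_0$ with $\|\Phi_0-I\|_2\le\eta$;*

*(iii) $\|\Delta\|_2=1$, $\Delta\Pi=\Pi$ and $\|\Delta\|_{\max}\le1/N_0$, and for every $i$,*
$$\Delta_{ii}=0,\qquad\Pi_{ii}=1/M,\qquad\|\Delta e_i\|_2^2\le2/M.$$

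*Proof.* Take $\mathcal X$ from Lemma 3, and let $s$ be the largest integer with $q^{7s}\le m$. For large $m$ we have $s\ge7$, and hence
$$q^s>m^{1/8},\qquad2q^2w=8q^{5/2}b\le q^s.\tag{9}$$
Put $M=|\mathcal X|$, $k=q^{2gs}$ and $K=Mk$. Then $M\le q^{48b}$ and $N_0^4\le k\le K\le q^{3gs}\le N_0^7$.

**Part 1: orthogonal matrices whose sparsity is determined by rank.** Since $q$ is even, there is a nontrivial additive character $\chi:\mathbb F_q\to\{\pm1\}$. Index $\mathbb R^k$ by pairs $\omega=(U,V)$ of $g\times s$ matrices over $\mathbb F_q$. The matrix $H$ with entries $k^{-1/2}\chi(\omega\cdot\omega')$ is symmetric and orthogonal. For any $g\times g$ matrix $X$ over $\mathbb F_q$, define
$$O_X=H\operatorname{diag}\{\chi(\operatorname{tr}U^\top XV)\}H.$$
These matrices are symmetric and orthogonal, with $O_0=I$ and $O_XO_Y=O_{X+Y}$.

If $\omega+\omega'=(U',V')$, the $(\omega,\omega')$ entry of $O_X$ is the average over $(U,V)$ of
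$$\chi\big(\operatorname{tr}\{U^\top(XV+U')+V'^\top V\}\big).$$
Averaging over $U$ leaves only those $V$ with $XV=U'$. This set is empty or is an affine subspace of density $q^{-s\operatorname{rank}X}$. A character averages to $0$ or $\pm1$ on an affine subspace. Since rows and columns have unit length, we conclude that
$$\begin{gathered}\text{each row and column of }O_X\text{ has }q^{2s\operatorname{rank}X}\text{ nonzero entries,}\\\text{all of modulus }q^{-s\operatorname{rank}X}.\end{gathered}\tag{10}$$

**Part 2: a nearly orthonormal basis made of low-rank steps.** The columns of a Laplacian are linearly dependent. We obtain a basis by adding layers and shifting the constant vector of each layer into the next.

Let $L=g^2$. For $0\le l\le L$, let $\pi_l$ keep the first $l$ entries of a matrix, read row by row, and set the others to zero. Put $\mathcal X_l=\pi_l\mathcal X$, so that $\mathcal X_0=\{0\}$ and $\mathcal X_L=\mathcal X$. Let $\psi_l$ be the positive constant unit vector in $\mathbb R^{\mathcal X_l}$.

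Let $T_l$ be the symmetric transition matrix of the walk $X\mapsto X+\xi\pi_l(c_jc_j^\top)$ on $\mathcal X_l$, with $\xi\in\mathbb F_q$ and $j\in[w]$ uniform. Its eigenvectors are the characters $\chi\circ\ell$, where $\ell$ is a linear functional on $\mathcal X_l$. The corresponding eigenvalue is the fraction of $j$ with $\ell(\pi_l(c_jc_j^\top))=0$. Lemma 3(ii), applied to $\ell\circ\pi_l$, gives
$$\|T_l-\psi_l\psi_l^\top\|_2\le\rho.\tag{11}$$

The map $\pi_{l-1}:\mathcal X_l\to\mathcal X_{l-1}$ is onto, and its fibers have a common size $n_l\in\{1,q\}$. Define $J_l:\mathbb R^{\mathcal X_l}\to\mathbb R^{\mathcal X_{l-1}}$ by $J_le_X=n_l^{-1/2}e_{\pi_{l-1}X}$. Then $\|J_l\|_2=1$ and $J_l\psi_l=\psi_{l-1}$. Define
$$B:\bigoplus_{l=1}^L\mathbb R^{\mathcal X_l}\to\bigoplus_{l=0}^L\mathbb R^{\mathcal X_l},\qquad Bv=(I-T_l)v+J_lT_lv\quad(v\in\mathbb R^{\mathcal X_l}),$$
where the two terms lie in layers $l$ and $l-1$.

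If every $T_l$ is replaced by $\psi_l\psi_l^\top$, the resulting map fixes the complement of $\psi_l$ in each layer and sends $\psi_l$ to $\psi_{l-1}$. It is therefore an isometry. Its difference from $B$ has two block diagonals, each of norm at most $\rho$ by (11). So the singular values of $B$ lie in $[1-2\rho,1+2\rho]$. The range of $B$ is orthogonal to $\psi_L$ and has codimension one. Hence it equals $\psi_L^\perp$.

Each column of $B$ has at most $2qw$ nonzero entries, and each row has at most $qw+q^2w\le2q^2w$. Suppose $B_{YX}\ne0$ with $X$ in layer $l$. Then $X+Y$ has one of the forms
$$\xi\pi_l(c_jc_j^\top)\qquad\text{or}\qquad(X+\pi_{l-1}X)+\xi\pi_{l-1}(c_jc_j^\top).$$
A truncated rank-one matrix has rank at most two, and $X+\pi_{l-1}X$ has at most one nonzero entry. Thus $\operatorname{rank}(X+Y)\le3$.

**Part 3: the loadings.** Let $A_0$ have the $k\times k$ blocks $B_{YX}O_YO_X$, with the rows of layer $L$ listed first. Then $r_0\le g^2K$ and $p_0=r_0+k$. By (9) and (10), each row and column has at most $2q^2w\,q^{6s}\le m$ nonzero entries.

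The matrix $A_0$ is $B\otimes I_k$ multiplied on both sides by block diagonal orthogonal matrices. Its singular values therefore lie in $[1-2\rho,1+2\rho]$, and $\|A_0^\top A_0-I\|_2\le5\rho\le\eta$. The projection onto its range is $(I-\Pi)\oplus I$, where
$$\Pi=\mathcal O(\psi_L\psi_L^\top\otimes I_k)\mathcal O,\qquad\mathcal O=\bigoplus_{X\in\mathcal X}O_X.$$
The diagonal blocks of $\Pi$ equal $I_k/M$. This proves (i).

**Part 4: the autocovariance.** Let $\mathcal F$ be the set of matrices in $\mathcal X$ of rank at least $g/2$. Let $T$ be the transition matrix of the walk that adds a uniform element of $\mathcal F$. A nontrivial character sums to zero over $\mathcal X$. By Lemma 3(iii), its eigenvalue under $T$ thus has modulus at most $|\mathcal X\setminus\mathcal F|/|\mathcal F|\le1/(q-1)\le\rho$. Define
$$\Delta=\mathcal O(T\otimes I_k)\mathcal O.$$
Then $\Delta\Pi=\Pi$, $\|\Delta-\Pi\|_2\le\rho$ and $\|\Delta\|_2=1$.

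The $(X,Y)$ block of $\Delta$ is $O_{X+Y}/|\mathcal F|$ if $X+Y\in\mathcal F$, and is zero otherwise. So the diagonal vanishes, and each row has squared norm $1/|\mathcal F|\le2/M$. By (9) and (10), every entry has modulus at most $q^{-sg/2}\le1/N_0$. This proves (iii).

Finally, $\Gamma_0=(I-\Delta)\oplus I$ has range $\mathcal M(A_0)$, and its nonzero eigenvalues lie in $[1-\rho,1+\rho]$. Put $\Phi_0=A_0^+\Gamma_0(A_0^+)^\top$, where $A_0^+$ is the Moore–Penrose inverse. Then $\Gamma_0=A_0\Phi_0A_0^\top$. Since $\rho\le1/16$, the eigenvalues of $\Phi_0$ lie in
$$\left[\frac{1-\rho}{(1+2\rho)^2},\ \frac{1+\rho}{(1-2\rho)^2}\right]\subset[1-8\rho,\,1+8\rho].$$
As $8\rho\le\eta$, this proves (ii). ∎
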